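# A Closed-Form Control for Safety of Smooth Input-Constrained Systems Using a Barrier Function That Is Valid by Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabiee and Hoagg gave a closed-form control that enforces state and input constraints, provided that each constraint has a well-defined relative degree and that a Lie derivative of a composite barrier function is nonzero on part of its zero level set. We remove both hypotheses for smooth control-affine systems. The price is a large controller state, which parametrizes an explicit Euler look-ahead. First, we construct a family of control dynamics and barrier functions for which the closed-form control satisfies all constraints for all time, from every plant-and-controller state in the domain of the barrier function. No control barrier function, backup control, or terminal set has to be supplied. Next, we show that this family certifies exactly the robustly viable states if the system is strongly accessible and the strictly admissible inputs form a connected set. Finally, we bound the optimality error for the original cost. For stabilizable linear systems with compact convex constraints that hold strictly at the origin, a controller of order $O(\varepsilon^{-1}\log\varepsilon^{-1})$ certifies the viability kernel scaled by $1-\varepsilon$. At high gain and after a short transient, it is nearly optimal in the kernel scaled by $1-2\varepsilon$.

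## I. Introduction

A control barrier function (CBF) converts a state constraint into an affine inequality on the control [2]. With several state constraints and limited actuation, the main difficulty is to ensure that these inequalities remain feasible.

Rabiee and Hoagg [1] make the control the output of a dynamic controller (see also [3]), merge all constraints with a soft minimum, and solve the resulting optimization in closed form. Their main result [1, Corollary 3] gives constraint satisfaction on the interval of existence. It assumes well-defined relative degrees, and it assumes that the input Lie derivative of the soft minimum is nonzero at boundary points where the drift does not point strictly inward. They leave open how restrictive the second hypothesis is, and whether the control dynamics can be designed to help satisfy it.

Later work obtains feasibility from additional data. The soft minimum is valid for a large smoothing parameter if some control already makes a compact intersection of the constraint sets strictly invariant [4]. Closed-form controls are available given a backup control and backup set [5], given a prestabilizing control and Lyapunov function [6], or for linear systems with specially aligned constraints [7]. The closest work is [8], where the parameters of a control plan and a time shift are controller states. That method requires a known backup set and an online convex optimization, and its guarantee is stated for the exact predicted flow.

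This article presents a closed-form control that requires only smooth dynamics, smooth constraint functions, and bounds on their derivatives on a ball. Section III shows that tuning the construction of [1] cannot always succeed. Section IV replaces the soft minimum by a harmonic composition and weakens the boundary hypothesis to a nonstrict inequality.

Section V contains the main result, Theorem 1. We construct control dynamics for which this inequality always holds, so solutions that start in the domain of the barrier function exist and are safe for all time. Under strong accessibility and connectedness of the strictly admissible inputs, the construction certifies exactly the robustly viable states. These include every state that [1] certifies with strict inequalities and a compact invariant set. Section VI bounds the optimality error for the original cost, whereas [1, Proposition 8] treats that cost only when the safety constraint is inactive.

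Several ingredients are borrowed. The control formula is from [1], and sums of reciprocals are classical barriers [9]. Shifted plans, tightened constraints, and artificial periodic terminal trajectories come from predictive control [10]–[12]. Eventually periodic inputs give implicit invariant sets for discrete-time linear systems in [13], and Euler models give nearly maximal polyhedral invariant sets for linear systems in [14]. Freezing a parameter to obtain feasibility appears in [6], [8]. Lemma 3 follows ideas on nonsingular controls and control sets [15], [16], and Section VI builds on barrier-filtered gradient flows [6], [17]. To our knowledge, no earlier closed-form control for nonlinear systems is both valid without a supplied safety certificate and complete in the above sense.

## II. Notation

The Euclidean norm and its induced norms are denoted by $|\cdot|$, and $|x|_\Pi\triangleq(x^{\rm T}\Pi x)^{1/2}$. A prime denotes the derivative with respect to the argument, and $L_f\eta\triangleq\eta'f$. The symbols $\succ$ and $\succeq$ order symmetric matrices. Smooth means $C^\infty$. A state coordinate may be an angle in $\mathbb R/2\pi\mathbb Z$, in which case boundedness refers to the other coordinates.

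## III. Problem Formulation

Consider

$$\dot x=f(x)+g(x)u,\tag{1}$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The safe set and the admissible inputs are

$$\mathcal S_{\rm s}\triangleq\{x:h_1(x),\dots,h_\ell(x)\ge0\},\qquad \mathcal U\triangleq\{u:\phi_1(u),\dots,\phi_{\ell_u}(u)\ge0\}.$$

The functions $f,g,h_j,\phi_j$ are smooth. Let $\mathcal S^\circ$ and $\mathcal U^\circ$ be the sets defined by the strict inequalities, and let $\mathcal Z\triangleq\mathcal S^\circ\times\mathcal U^\circ$. We list all $\hat\ell\triangleq\ell+\ell_u$ constraint functions as functions $c_1,\dots,c_{\hat\ell}$ of $y\triangleq(x,u)$.

The control is generated by locally Lipschitz dynamics

$$\dot x_{\rm c}=f_{\rm c}(x_{\rm c})+g_{\rm c}(x_{\rm c})\hat u,\qquad u=h_{\rm c}(x_{\rm c}),\tag{2}$$

where $\hat u$ is the surrogate control. With $\hat x\triangleq(x,x_{\rm c})$, the cascade of (1) and (2) has the form

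$$\dot{\hat x}=\hat f(\hat x)+\hat g(\hat x)\hat u.\tag{3}$$

### A. Preliminary Definitions and Results

An *admissible arc* is a solution of (1) on some $[0,T]$, $T>0$, that stays in $\mathcal S^\circ$ and whose input is measurable with values in a compact subset of $\mathcal U^\circ$. The next definition is similar to the weak invariance of [18].

**Definition 1.** A compact set $\mathcal K\subset\mathbb R^n$ is *returning* if from each point of $\mathcal K$ there is an admissible arc that ends in $\operatorname{int}\mathcal K$. A state is *robustly viable* if it belongs to a returning set. The set of robustly viable states is $\mathcal V$.

Strict barrier certificates with compact invariant sets certify only robustly viable states, whatever the control dynamics.

**Lemma 1.** Let $\eta_a$ be finitely many $C^1$ functions of $\hat x$, and let $k$ be continuous. Assume that $\hat{\mathcal K}\triangleq\{\hat x:\eta_a(\hat x)\ge0\text{ for all }a\}$ is compact and that $(x,u)\in\mathcal Z$ on $\hat{\mathcal K}$. Assume also that $L_{\hat f}\eta_a+L_{\hat g}\eta_a k>0$ at each point of $\hat{\mathcal K}$ where $\eta_a=0$. Then, the projection $\mathcal K$ of $\hat{\mathcal K}$ onto $x$ is returning.

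*Proof.* Along a solution of (3) with $\hat u=k$ that starts in $\hat{\mathcal K}$, all $\eta_a$ are positive for small $t>0$. The set where they are all positive is open, so its projection lies in $\operatorname{int}\mathcal K$. ∎

We now recall the construction of [1]. Suppose that $c_j$ has relative degree $d_j$ with respect to (3). For extended class-$\mathcal K$ functions $\alpha_{j,i}$ and $\rho>0$, define

$$\hat b_{j,0}\triangleq c_j,\qquad \hat b_{j,i+1}\triangleq L_{\hat f}\hat b_{j,i}+\alpha_{j,i}(\hat b_{j,i}),\qquad h_\rho\triangleq-\frac1\rho\log\sum_je^{-\rho\hat b_{j,d_j-1}}.\tag{4}$$

These functions are assumed to be $C^1$, with $h_\rho'$ locally Lipschitz. Let $\hat{\mathcal S}$ be the set where $h_\rho$ and all $\hat b_{j,i}$, $i<d_j$, are nonnegative. By [1, Corollary 3], a closed-form control keeps $\hat x$ in $\hat{\mathcal S}$ on the interval of existence if

**(H)** $L_{\hat g}h_\rho\neq0$ wherever $h_\rho=0$ and $L_{\hat f}h_\rho\le0$.

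The next result is proved in Appendix A.

**Proposition 1.** Assume that (H) holds and $\hat{\mathcal S}$ is compact. If $h_\rho$ and all $\hat b_{j,i}$, $i<d_j$, are positive at $\hat x_0=(x_0,x_{{\rm c}0})$, then $x_0\in\mathcal V$.

In the other direction, (4) can fail to certify any state of $\mathcal V$ for all time.

**Example 1.** Consider

$$\dot x_1=\chi(x_2)+u_1,\qquad\dot x_2=x_2+u_2,$$

with constraint functions $1\pm x_1$, $1\pm u_1$, and $1\pm u_2$. Here, $\chi$ is smooth, equals $0$ on $[-2,2]$, and equals $2$ outside $[-3,3]$. For $0<a<\bar a<1$, the control $u=-(\bar a/a)x$ shows that $[-a,a]^2$ is returning. Thus, $(-1,1)^2\subseteq\mathcal V$. If $|x_2(0)|>1$, then every input in $\mathcal U$ gives $|x_2|\to\infty$, so eventually $\dot x_1\ge1$ and safety is lost.

By induction on $i$, the functions (4) are independent of $x_2$ where $|x_2|<2$. Hence, if $\hat{\mathcal S}$ is nonempty, then it contains a point with $|x_2|>1$. For these constraint functions, no choice of (2), $\alpha_{j,i}$, and $\rho$ therefore yields a nonempty $\hat{\mathcal S}$ that can be kept invariant for all time. △

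### B. Control Objective

Let $J(x,u)$ be a smooth cost that is convex in $u$, such as a smooth instance of the quadratic cost of [1]. We seek a closed-form control that keeps $x(t)\in\mathcal S_{\rm s}$ and $u(t)\in\mathcal U$ for all $t\ge0$, from as many initial states as possible, while making $J$ small. By closed form, we mean a fixed finite composition of arithmetic operations, a maximum, and evaluations of the given functions and their derivatives.

Safety will require no further assumption. To certify all of $\mathcal V$, we use the following:

**(A1)** The smallest Lie algebra $\mathcal L_0$ that contains the columns of $g$ and is closed under brackets with $f$ spans $\mathbb R^n$ at each point of $\mathcal S^\circ$.

**(A2)** $\mathcal U^\circ$ is connected.

Assumption (A1) is the strong accessibility rank condition. Both assumptions hold in Example 1.

## IV. Harmonic Composition and Closed-Form Control

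Let $b_a$ be finitely many functions of $\hat x$ with locally Lipschitz derivatives. Define $\mathcal D$, and $h$ on $\mathcal D$, by

$$\mathcal D\triangleq\{\hat x:b_a(\hat x)>0\text{ for all }a\},\qquad h\triangleq\Big(\sum_a\frac1{b_a}\Big)^{-1}.\tag{5}$$

With $\beta_a\triangleq(h/b_a)^2$, we have

$$0<h\le b_a,\qquad h'=\sum_a\beta_ab_a',\qquad\sum_a\beta_ab_a=h.\tag{6}$$

Let $\gamma>0$, and let $\alpha$ be locally Lipschitz and nondecreasing with $\alpha(0)=0$. Let the desired surrogate control $\hat u_{\rm d}$ be locally Lipschitz on the state space of (3). We apply the formula of [1, Theorem 1] to $h$:

$$\hat u=\hat u_{\rm d}+\lambda L_{\hat g}h^{\rm T},\qquad\mu=\frac{\lambda h}\gamma,\qquad\lambda=\frac{\max\{0,-L_{\hat f}h-L_{\hat g}h\,\hat u_{\rm d}-\alpha(h)\}}{|L_{\hat g}h|^2+h^2/\gamma}.\tag{7}$$

This is a projection onto a half-space. Specifically, $(\hat u,\mu)$ minimizes $|\tilde u-\hat u_{\rm d}|^2+\gamma\tilde\mu^2$ subject to

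$$L_{\hat f}h+L_{\hat g}h\,\tilde u+\alpha(h)+\tilde\mu h\ge0.\tag{8}$$

In place of (H), consider the following condition:

**(C)** For each bounded $\mathcal E\subseteq\mathcal D$, there is $C>0$ such that at each point of $\mathcal E$, some $k$ with $|k|\le C$ satisfies $L_{\hat f}b_a+L_{\hat g}b_ak\ge-Cb_a$ for all $a$.

**Proposition 2.** Assume (C). Then, (7) is locally Lipschitz on $\mathcal D$ and bounded on bounded subsets of $\mathcal D$. Each maximal solution of (3) and (7) in $\mathcal D$ that is bounded exists on $[0,\infty)$.

*Proof.* The denominator in (7) is positive on $\mathcal D$, which gives local Lipschitz continuity. Let $\mathcal E\subseteq\mathcal D$ be bounded. By (6), the pair $(k,C)$ from (C) satisfies (8). Thus,

$$|\hat u-\hat u_{\rm d}|^2+\gamma\mu^2\le|k-\hat u_{\rm d}|^2+\gamma C^2,\tag{9}$$

so $\hat u$ and $\mu$ are bounded on $\mathcal E$. Along a solution in $\mathcal E$, (8) now gives $\dot h\ge-\bar Ch$ for a constant $\bar C$. Hence, $b_a\ge h(\hat x(0))e^{-\bar Ct}$ for all $a$. On a finite time interval, the solution stays in a compact subset of $\mathcal D$ and can be continued. ∎

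**Remark 1.** For the single function $b_1=h_\rho$, (7) is the control of [1], and (H) implies (C). Indeed, near a point where $h_\rho=0$, (H) gives a constant $k$ with $L_{\hat f}h_\rho+L_{\hat g}h_\rho k>0$. Near a point where $h_\rho>0$, we can take $k=0$ and $C$ large. Finitely many such neighborhoods cover the closure of $\mathcal E$.

## V. Safety with Input Constraints

This section constructs a controller for which (C) always holds. Its state describes a path from the current point to a thin tube around a loop. The path, loop, and tube are all updated by (7).

### A. Control Dynamics and Barrier Functions

Let $p\triangleq n+m$. With $w=\dot u$, the vector $y\in\mathbb R^p$ satisfies

$$\dot y=F(y)+Bw,\qquad F(y)\triangleq\begin{bmatrix}f(x)+g(x)u\\0\end{bmatrix},\qquad B\triangleq\begin{bmatrix}0\\I_m\end{bmatrix}.\tag{10}$$

Let $R\ge2$, and define $c_0(y)\triangleq R^2-|y|^2$. In this section, $j$ ranges over $\{0,\dots,\hat\ell\}$. For each $R$, fix $M\ge4R^2$ that bounds the norms of $F,F',F'',c_j',c_j''$ on $\{|y|\le2R\}$. Note that $M\ge16$ and $R\le M/8$. Select an integer $N$, and define $\Delta$ and $r$, according to

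$$N\ge M^{12}e^{MR},\qquad\Delta\triangleq R/N,\qquad r\triangleq M^{-4}.\tag{11}$$

The control dynamics are the integrators

$$\dot x_{\rm c}=\hat u,\qquad x_{\rm c}\triangleq(u,w_0,\dots,w_{N-1},s,\theta),\tag{12}$$

where $w_i\in\mathbb R^m$ and $s$ is an angle. The path is

$$y_0\triangleq(x,u),\qquad y_{i+1}\triangleq y_i+\Delta\big(F(y_i)+Bw_i\big).\tag{13}$$

The vector $\theta$ consists of a frequency $\omega\in\mathbb R$ and the coefficients in

$$\big(z(s),P(s)\big)\triangleq\sum_{l=0}^N\frac{\theta_l\cos ls+\tilde\theta_l\sin ls}{(1+l)^3},\tag{14}$$

where $z(s)\in\mathbb R^p$ and $P(s)$ is a symmetric $p\times p$ matrix. Matrix coefficients enter $|\theta|$ through the Frobenius norm. Define

$$\begin{aligned}
D(s)&\triangleq F(z)-\omega(I-BB^{\rm T})z',\\
G(s)&\triangleq2PBB^{\rm T}P-\omega P'-PF'(z)-F'(z)^{\rm T}P,
\end{aligned}$$

and let $e\triangleq y_N-z(s)$. Thus, $D$ measures how far the loop $z$ is from solving (10), and $G$ measures the contraction of the tube.

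The family $\{b_a\}$ has two parts. The *path functions* are

$$b_{j,i}\triangleq c_j(y_i)-\frac i{NR},\qquad b_{{\rm w},i}\triangleq M^2-|w_i|^2-\frac i{NR},\qquad\psi\triangleq r^2-e^{\rm T}P(s)e,\tag{15}$$

for $i\in\{0,\dots,N-1\}$. With $s_l\triangleq2\pi l/N$ for $l\in\{1,\dots,N\}$, the *loop functions* are

$$R^2-|\theta|^2,\qquad r^4-|D(s_l)|^2,\qquad c_j(z(s_l))-3/R,\tag{16}$$

together with the leading principal minors of $P(s_l)-2I$ and $G(s_l)-2I$. All of these functions are smooth, and the loop functions depend only on $\theta$. Let $\mathcal D$ and $h$ be given by (5).

### B. Validity of the Barrier Function

**Lemma 2.** If all loop functions are positive, then for all $s$,

$$|z'|\le2R,\qquad|D|\le2r^2,\qquad c_j(z)\ge2/R,\qquad I\preceq P\preceq2RI,\qquad G\succeq I.$$

*Proof.* We have $|\theta|<R$ and $\sum_l(1+l)^{-2}<4$. By (14) and the Cauchy–Schwarz inequality, $z$, $P$, and their first two derivatives have norm at most $2R$. Therefore,

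$$|G'|\le16R^2+2R^2+2(2RM+4R^2M)\le3M^2,$$

and the derivatives of $D$, $c_j(z)$, and $P$ also have norm at most $3M^2$. Each $s$ is within $\pi/N$ of some $s_l$, and $3\pi M^2/N\le r^2\le1/R$. Since $P(s_l)\succ2I$ and $G(s_l)\succ2I$ by Sylvester's criterion, the result follows from (16). ∎

Define $w_N\triangleq B^{\rm T}\big(\omega z'(s)-P(s)e\big)$, and let $k$ be the surrogate control that yields

$$\dot u=w_0,\qquad\dot w_i=\frac{w_{i+1}-w_i}\Delta\quad(0\le i<N),\qquad\dot s=\omega,\qquad\dot\theta=0.\tag{17}$$

This control is used only in the analysis.

**Proposition 3.** The set $\mathcal D$ is bounded, and $k$ is bounded on $\mathcal D$. At each point of $\mathcal D$, the derivative along (1) and (17) of each loop function is zero, and that of each path function $b$ satisfies

$$\dot b\ge M^{-9}-b/\Delta.\tag{18}$$

In particular, (C) holds.

*Proof.* Let $\hat x\in\mathcal D$. Lemma 2 and $\psi>0$ give $|z|<R$ and $|e|<r$. Thus, $c_j(y_N)\ge2/R-Mr>1/R$ and $|w_N|\le3R^2\le3M/4$. It follows that $b_{j,N}$ and $b_{{\rm w},N}$, defined as in (15), are also positive. Hence, for all $i\le N$, we have $|y_i|<R$ and $|w_i|<M$, and $v_i\triangleq F(y_i)+Bw_i$ satisfies $|v_i|\le2M$. This proves boundedness. The loop functions are constant because $\dot\theta=0$.

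Next, let $\delta_i\triangleq\dot y_i-v_i$, and note that $\delta_0=0$. Differentiating (13) gives

$$\dot y_{i+1}=\big(I+\Delta F'(y_i)\big)\dot y_i+B(w_{i+1}-w_i).$$

Since $\Delta v_i=y_{i+1}-y_i$, it follows that

$$\delta_{i+1}=\big(I+\Delta F'(y_i)\big)\delta_i-\big[F(y_{i+1})-F(y_i)-F'(y_i)(y_{i+1}-y_i)\big].$$

The bracket has norm at most $2M^3\Delta^2$. Summing the geometric series and using (11) yields

$$|\delta_i|\le2M^2\Delta e^{MR}\le r^2,\qquad i\le N.$$

For $i<N$, Taylor's theorem now gives

$$\begin{aligned}
\dot b_{j,i}=c_j'(y_i)(v_i+\delta_i)&\ge\frac{c_j(y_{i+1})-c_j(y_i)}\Delta-2M^3\Delta-Mr^2\\
&\ge\frac{b_{j,i+1}-b_{j,i}}\Delta+\frac1{R^2}-2M^{-7}.
\end{aligned}$$

Similarly,

$$\dot b_{{\rm w},i}=-\frac{2w_i^{\rm T}(w_{i+1}-w_i)}\Delta\ge\frac{|w_i|^2-|w_{i+1}|^2}\Delta=\frac{b_{{\rm w},i+1}-b_{{\rm w},i}}\Delta+\frac1{R^2}.$$

Since $b_{j,i+1}$ and $b_{{\rm w},i+1}$ are positive and $R^{-2}\ge4/M$, both functions satisfy (18).

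Finally,

$$\dot e=v_N+\delta_N-\omega z'=F(y_N)-F(z)-BB^{\rm T}Pe+D+\delta_N=\big(F'(z)-BB^{\rm T}P\big)e+\zeta,$$

where $|\zeta|\le(M/2+3)r^2\le Mr^2$. By Lemma 2,

$$\dot\psi=e^{\rm T}Ge-2e^{\rm T}P\zeta\ge|e|^2-4RMr^3\ge\frac{4(r^2-\psi)}M-\frac{r^2}{2M^2}.$$

Since $r^2/M=M^{-9}$ and $4/M\le1/\Delta$, this gives (18) for $\psi$. ∎

### C. Closed-Form Safe Control and Its Certified Set

Consider a solution of (10) on $[0,T]$, and let $\Phi$ be the transition matrix of $F'(y(t))$. The solution is *regular* if the columns of $\Phi(T,t)B$, $t\in[0,T]$, span $\mathbb R^p$. The next result is proved in Appendix B.

**Lemma 3.** Assume (A1) and (A2), and let $\bar y\in\mathcal V\times\mathcal U^\circ$. Then, there exist a neighborhood $\mathcal O$ of $\bar y$, a compact $\mathcal Z_0\subset\mathcal Z$, constants $T_0,C_0>0$, and a smooth periodic solution $y_*$ of (10) that is regular over a period, with the following property. From each point of $\mathcal O$, there is a smooth solution of (10) on $[0,\infty)$ that stays in $\mathcal Z_0$, satisfies $|w|,|\dot w|\le C_0$, and equals $y_*$ for $t\ge T_0$.

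Let $\mathcal Y_{R,N}$ be the projection of $\mathcal D$ onto $(x,u)$. It consists of the initial states and inputs for which the controller can be initialized in $\mathcal D$. The following theorem is the main result.

**Theorem 1.** Consider (1) with smooth $f,g,h_j,\phi_j$, and consider the control given by (5), (7), and Section V-A, where $R\ge2$ and $N$ satisfies (11). Then, the following statements hold:

*(a)* The control (7) is locally Lipschitz and bounded on $\mathcal D$. For each $\hat x(0)\in\mathcal D$, the solution exists on $[0,\infty)$, and for all $t\ge0$, $\hat x(t)\in\mathcal D$, $x(t)\in\mathcal S^\circ$, and $u(t)\in\mathcal U^\circ$.

*(b)* $\mathcal Y_{R,N}\subseteq\mathcal V\times\mathcal U^\circ$.

*(c)* Assume (A1) and (A2), and let $\mathcal Y\subset\mathcal V\times\mathcal U^\circ$ be compact. Then, there is $R_0$ such that for each $R\ge R_0$ and all sufficiently large $N$, $\mathcal Y\subseteq\mathcal Y_{R,N}$. Consequently,

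$$\bigcup_{R,N}\mathcal Y_{R,N}=\mathcal V\times\mathcal U^\circ.$$

*Proof.* Part (a) follows from Propositions 2 and 3 because $b_{j,0}=c_j(x,u)$.

To prove (b), let $\hat x_0\in\mathcal D$ and hold $\theta$ fixed at its value there. Choose $\varepsilon\in(0,M^{-9}\Delta)$ smaller than every path function at $\hat x_0$. By Proposition 3, Lemma 1 applies to the control (17) and the functions $b-\varepsilon$, where $b$ ranges over the path functions. Thus, $x_0\in\mathcal V$.

To prove (c), it suffices by compactness to treat a neighborhood $\mathcal O$ from Lemma 3. Let $A(t)\triangleq F'(y_*(t))$ have transition matrix $\Phi$, let $\kappa>\max_t|A(t)|$, and consider the standard weighted Gramian

$$W(t)\triangleq\int_t^\infty e^{-2\kappa(\tau-t)}\Phi(t,\tau)BB^{\rm T}\Phi(t,\tau)^{\rm T}\,{\rm d}\tau.$$

It is smooth and periodic, it is positive definite by regularity, and it satisfies $\dot W=AW+WA^{\rm T}+2\kappa W-BB^{\rm T}$. For $\Lambda\ge1$, the matrix $P_*\triangleq\Lambda W^{-1}$ therefore satisfies

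$$2P_*BB^{\rm T}P_*-\dot P_*-P_*A-A^{\rm T}P_*=(2-\Lambda^{-1})P_*BB^{\rm T}P_*+2\kappa P_*.$$

Fix $\Lambda$ such that $P_*\succeq3I$ and $2\kappa P_*\succeq3I$. Let $2\pi/\omega$ be the period of $y_*$ from Lemma 3. Then, the pair $(y_*(s/\omega),P_*(s/\omega))$ gives $D=0$ and $G\succeq3I$.

Let $\theta^N$ consist of $\omega$ and the coefficients for which (14) is the $N$th Fourier partial sum of this pair. Since the pair is smooth, $\sup_N|\theta^N|<\infty$ and the partial sums converge in $C^1$. Choose

$$R_0>\max\Big\{2,\ T_0,\ C_0,\ \sup_N|\theta^N|\Big\}$$

such that for all $R\ge R_0$ and all $j$, $c_j\ge4/R$ on $\mathcal Z_0$. Fix $R\ge R_0$, which fixes $M$ and $r$. For all large $N$, the loop functions are positive at $\theta^N$.

For a point of $\mathcal O$, let $(y,w)$ be the solution from Lemma 3, and set $w_i=w(i\Delta)$, $s=\omega R$, and $\theta=\theta^N$. Convergence of Euler's method gives $\max_{i\le N}|y_i-y(i\Delta)|\to0$ as $N\to\infty$, uniformly on $\mathcal O$. Since $y(R)=y_*(R)$, we also have $e\to0$. Thus, all $b_{j,i}$ and $\psi$ are positive for large $N$. Finally, $b_{{\rm w},i}\ge M^2-R^2-1/R>0$. ∎

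### D. Ground Robot Example

**Example 2.** Consider the robot of [1],

$$\dot q=v\begin{bmatrix}\cos\vartheta\\\sin\vartheta\end{bmatrix},\qquad\dot v=u_1,\qquad\dot\vartheta=u_2,$$

with affine constraints $-1\le v\le9$, $|u_1|\le4$, $|u_2|\le1$, and any smooth constraints on $q$. For a position constraint, $L_gL_fh_j=0$ where $v=0$ and the heading is orthogonal to the gradient of $h_j$. Thus, the relative-degree hypothesis of [1] fails at such states. In contrast, (A1) holds everywhere because $g_1$, $g_2$, $[g_1,f]$, and $[g_2,[g_1,f]]$ are linearly independent. Assumption (A2) also holds.

Suppose that some solution from $x_0$ stays in $\mathcal S^\circ$ for all time, with input in a compact subset of $\mathcal U^\circ$. Traverse the same path with a clock $\tau$ such that $\dot\tau=1-\delta t$ on $[0,1/\delta]$. The new speed is $\dot\tau v$, and the new inputs are $\dot\tau^2u_1-\delta v$ and $\dot\tau u_2$. For small $\delta>0$, this is an admissible arc that ends at rest.

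From a small closed ball around this rest state, the robot can return to the center by braking, turning in place, driving straight, and turning again. The union of the ball and $\{x_0\}$ is therefore returning. Hence, Theorem 1 certifies every such $x_0$, for any arrangement of obstacles. △

## VI. Optimality for the Original Cost

In this section, $\dot x_{\rm c}=\hat u$, the control $u$ is a block of $x_{\rm c}$, and $\nabla$ is the gradient with respect to $x_{\rm c}$. For a gain $\sigma\ge1$, we select

$$\hat u_{\rm d}\triangleq-\sigma\nabla J.\tag{19}$$

### A. Nonlinear Systems

At a given $x$, consider minimizing $J$ over $x_{\rm c}$ subject to all the constraints $b_a\ge0$. With the multipliers $\nu_a\triangleq\lambda\beta_a/\sigma\ge0$, the residual of the Karush–Kuhn–Tucker conditions is

$$E\triangleq\Big|\nabla J-\sum_a\nu_a\nabla b_a\Big|+\sum_a\nu_ab_a.$$

**Theorem 2.** Assume that $\mathcal D$ is bounded and (C) holds, as is the case in Theorem 1. Consider (7) and (19). Then, there are $C_1,C_2$, independent of $\sigma$ and of $\hat x(0)\in\mathcal D$, such that for all $t\ge0$,

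$$\dot J\le C_1-\frac{\sigma E^2}{2(1+\gamma)},\qquad\int_t^{t+1}E^2\,{\rm d}\tau\le\frac{C_2}\sigma.\tag{20}$$

*Proof.* By (6) and (7), $\sigma E=|\hat u|+\gamma\mu$. Thus, $\sigma^2E^2\le(1+\gamma)(|\hat u|^2+\gamma\mu^2)$. Expanding (9) gives

$$|\hat u|^2+\gamma\mu^2+2\sigma\nabla J^{\rm T}\hat u\le|k|^2+\gamma C^2+2\sigma\nabla J^{\rm T}k.$$

Divide by $2\sigma$, and note that $k$, $\nabla J$, and $\dot J-\nabla J^{\rm T}\hat u=(\partial J/\partial x)(f+gu)$ are bounded on $\mathcal D$ independently of $\sigma$. This gives the first inequality. The second follows by integration because $J$ is bounded on $\mathcal D$. ∎

### B. Linear Systems with Convex Constraints

For convex problems, a much smaller controller gives a pointwise bound. We make the following assumption:

**(A3)** $f(x)=A_{\rm p}x$ and $g(x)=B_{\rm p}$, where $(A_{\rm p},B_{\rm p})$ is stabilizable. All $h_j$ and $\phi_j$ are concave and positive at the origin, and $\mathcal S_{\rm s}$ and $\mathcal U$ are compact.

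The *viability kernel* $\mathcal V_*$ is the set of states from which some measurable input in $\mathcal U$ keeps $x$ in $\mathcal S_{\rm s}$ for all time. No control is safe outside $\mathcal V_*$.

Choose $K$ and $\Pi\succ0$ such that $A_K\triangleq A_{\rm p}+B_{\rm p}K$ satisfies $A_K^{\rm T}\Pi+\Pi A_K\prec0$. Scale $\Pi$ such that $|x|_\Pi\le1$ implies $(x,Kx)\in\mathcal Z$. The set $\mathcal V_*$ is convex and contains this ellipsoid.

For any $N\ge1$ and $\Delta>0$, let $x_{\rm c}\triangleq(u_0,\dots,u_{N-1})$ and $u\triangleq u_0$. Define $\xi_0\triangleq x$ and $\xi_{i+1}\triangleq\xi_i+\Delta(A_{\rm p}\xi_i+B_{\rm p}u_i)$. The family $\{b_a\}$ is now

$$h_j(\xi_i),\quad\phi_j(u_i)\quad(0\le i<N),\qquad1-|\xi_N|_\Pi^2.\tag{21}$$

**Theorem 3.** Assume (A3), and consider the control (5), (7), (19), (21). Then, the following statements hold:

*(a)* For all $N$ and $\Delta$, each solution from $\mathcal D$ exists on $[0,\infty)$ and satisfies $(x,u)\in\mathcal Z$.

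*(b)* For each $\varepsilon\in(0,\tfrac12)$, there are $\Delta$ and $N=O(\varepsilon^{-1}\log\varepsilon^{-1})$ such that the projection of $\mathcal D$ onto $(x,u)$ contains $\big((1-\varepsilon)\mathcal V_*\big)\times\mathcal U^\circ$. The implied constant depends only on the plant, the constraints, $K$, and $\Pi$.

*(c)* For this $\Delta$ and $N$, there is $C_\varepsilon$ such that for all sufficiently large $\sigma$, every solution from $\mathcal D$ satisfies

$$J(x(t),u(t))\le\min_{v\in\mathcal U}J(x(t),v)+C_\varepsilon\sigma^{-1/2}$$

whenever $t\ge\sigma^{-1/2}$ and $x(t)\in(1-2\varepsilon)\mathcal V_*$.

*Proof.* To prove (a), let $u_N\triangleq K\xi_N$, and consider $\dot u_i=(u_{i+1}-u_i)/\Delta$ for $i<N$. By induction, $\dot\xi_i=A_{\rm p}\xi_i+B_{\rm p}u_i$ for all $i\le N$. Thus, $1-|\xi_N|_\Pi^2$ has nonnegative derivative. On $\mathcal D$, we have $(\xi_i,u_i)\in\mathcal Z$ for all $i\le N$, so for $i<N$, concavity gives

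$$\frac{\rm d}{{\rm d}t}h_j(\xi_i)\ge\frac{h_j(\xi_{i+1})-h_j(\xi_i)}\Delta\ge-\frac{h_j(\xi_i)}\Delta.$$

The same holds for $\phi_j(u_i)$. Since $\mathcal D$ is bounded, (C) holds and Proposition 2 applies.

To prove (b), choose $\kappa>0$ and $\Delta_0\in(0,1]$ such that the induced $\Pi$-norm of $I+\Delta A_K$ is at most $1-\kappa\Delta$ for $\Delta\le\Delta_0$. Let $v\in\mathcal U$ and $x=(1-\varepsilon)\bar x(0)$, where $(\bar x,\bar u)$ is a solution that stays in $\mathcal S_{\rm s}\times\mathcal U$. Let $\bar x_i\triangleq\bar x(i\Delta)$, and let $\bar u_i\in\mathcal U$ be the mean of $\bar u$ on $[i\Delta,(i+1)\Delta]$. Then,

$$\bar x_{i+1}=\bar x_i+\Delta(A_{\rm p}\bar x_i+B_{\rm p}\bar u_i)+O(\Delta^2),$$

uniformly in $i$ and in the solution. For $\delta\in(0,1]$, define

$$\tau_i\triangleq\min\{1,\varepsilon(1+\delta\Delta)^i\},\qquad e_i\triangleq\xi_i-(1-\tau_i)\bar x_i.$$

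Set $u_0=v$ and, recursively, $u_i=(1-\tau_i)\bar u_i+Ke_i$ for $i\ge1$. Then, $e_0=0$, and for $i\ge1$,

$$e_{i+1}=(I+\Delta A_K)e_i+(\tau_{i+1}-\tau_i)\bar x_{i+1}+O(\Delta^2).$$

Hence, there is $C_3$, depending only on the data listed in (b), such that

$$|e_1|_\Pi\le C_3\Delta,\qquad|e_{i+1}|_\Pi\le(1-\kappa\Delta)|e_i|_\Pi+C_3\Delta(\delta\tau_i+\Delta).$$

Choose

$$\delta=\min\Big\{\Delta_0,\frac\kappa{4C_3},\frac1{2C_3}\Big\},\qquad\Delta=\delta\varepsilon,\qquad N=\Big\lceil\frac{2\log\varepsilon^{-1}}{\delta^2\varepsilon}\Big\rceil.$$

Since $\Delta\le\delta\tau_i$, induction gives $|e_i|_\Pi\le\tau_i/2$. For $i\ge1$, the pair $(\xi_i,u_i)$ is therefore a convex combination of $(\bar x_i,\bar u_i)$ and the point $(e_i,Ke_i)/\tau_i\in\mathcal Z$, which has weight $\tau_i>0$. By concavity, $(\xi_i,u_i)\in\mathcal Z$, and likewise $\xi_0\in\mathcal S^\circ$. Since $\tau_N=1$, we have $|\xi_N|_\Pi\le\frac12$. Thus, all functions (21) are positive, except that $\phi_j(v)$ may be zero if $v\notin\mathcal U^\circ$. This confirms (b).

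To prove (c), note that $\dot x$ is bounded independently of $\sigma$, that $\mathcal V_*$ is a neighborhood of the origin, and that $(1-2\varepsilon)\mathcal V_*+\varepsilon\mathcal V_*=(1-\varepsilon)\mathcal V_*$. For large $\sigma$, it follows that $x\in(1-\varepsilon)\mathcal V_*$ throughout $\mathcal I\triangleq[t-\sigma^{-1/2},t]$.

At each time in $\mathcal I$, the proof of (b) gives $x_{\rm c}^*\in\mathcal U^N$ such that all $b_a(x,x_{\rm c}^*)\ge0$ and $u_0^*$ minimizes $J(x,\cdot)$ on $\mathcal U$. Each $b_a$ is concave in $x_{\rm c}$, so $\nabla b_a^{\rm T}(x_{\rm c}-x_{\rm c}^*)\le b_a$. Thus, the gap $\Gamma\triangleq J(x,u)-\min_{\mathcal U}J(x,\cdot)$ satisfies

$$0\le\Gamma\le\nabla J^{\rm T}(x_{\rm c}-x_{\rm c}^*)\le\big(1+\operatorname{diam}\mathcal U^N\big)E.$$

The minimum is Lipschitz in $x$ on $\mathcal S_{\rm s}$. Hence, (20) gives $\dot\Gamma\le C_4-\sigma\Gamma^2/C_4$ almost everywhere on $\mathcal I$, where $C_4$ is independent of $\sigma$. If $\tau$ is the time elapsed in $\mathcal I$, then $C_4\sigma^{-1/2}+C_4/(\sigma\tau)$ satisfies the reverse inequality and tends to infinity as $\tau\downarrow0$. Comparison yields $\Gamma(t)\le2C_4\sigma^{-1/2}$. ∎

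## VII. Concluding Remarks

The question in [1] of whether design can secure the boundary hypothesis has a two-part answer. Within the construction (4), Example 1 shows that no design gives safety for all time in general. With the enlarged controller and the harmonic composition, Theorem 1 gives safety for all time from $\mathcal D$ for every smooth plant. Under (A1) and (A2), no robustly viable state is lost.

These results have costs that [1] does not have. The barrier function contains the look-ahead (13), and the surrogate control has as many components as the controller state. The bound (11) is a crude worst-case estimate and is far too large for implementation, although Theorem 3 does not need it. For a given $R$ and $N$, the set $\mathcal D$ may be empty. An initial controller state in $\mathcal D$ must also be found once. This problem is convex under (A3) but nonconvex in general.

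For nonlinear plants, Theorem 2 gives only approximate first-order optimality. Controllers of practical order for nonlinear plants and sampled-data guarantees remain open.

## Appendix A: Proof of Proposition 1

By (H), the open sets $\{L_{\hat f}h_\rho+\Lambda|L_{\hat g}h_\rho|^2>0\}$, which increase with $\Lambda>0$, cover the compact set $\hat{\mathcal S}\cap\{h_\rho=0\}$. Thus, one of them contains $\hat{\mathcal S}\cap\{h_\rho\le\varepsilon\}$ for some $\varepsilon\in(0,h_\rho(\hat x_0))$. For this $\Lambda$, let $k\triangleq\Lambda L_{\hat g}h_\rho^{\rm T}$.

Set $\varepsilon_{j,d_j-1}\triangleq\varepsilon$. For $i=d_j-2,\dots,0$, choose $\varepsilon_{j,i}\in(0,\hat b_{j,i}(\hat x_0))$ such that $\alpha_{j,i}(\varepsilon_{j,i})<\varepsilon_{j,i+1}$. Let $\hat{\mathcal K}$ be the set where $h_\rho-\varepsilon$ and all $\hat b_{j,i}-\varepsilon_{j,i}$, $i\le d_j-2$, are nonnegative.

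Since $\hat b_{j,d_j-1}\ge h_\rho$, we have $\hat b_{j,i}\ge\varepsilon_{j,i}$ on $\hat{\mathcal K}$ for all $i<d_j$. Hence, $\hat{\mathcal K}$ is a compact subset of $\hat{\mathcal S}$ that contains $\hat x_0$ and on which $(x,u)\in\mathcal Z$. Where $h_\rho=\varepsilon$, the derivative of $h_\rho$ under $k$ is positive by the choice of $\Lambda$. For $i\le d_j-2$, we have $L_{\hat g}\hat b_{j,i}=0$. Thus, where $\hat b_{j,i}=\varepsilon_{j,i}$, its derivative is $\hat b_{j,i+1}-\alpha_{j,i}(\varepsilon_{j,i})>0$. Lemma 1 gives the result. ∎

## Appendix B: Proof of Lemma 3

A solution of (10) is regular if it is regular on a subinterval, and regularity persists under uniformly small changes of $y(\cdot)$. A *link* is a regular solution in $\mathcal Z$ whose input $w$ is smooth and vanishes near both ends. Concatenations of links are smooth.

*Step 1: From each point of $\mathcal Z$, there are arbitrarily short regular solutions with $|w|\le1$.*

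Consider the vector fields $X_w\triangleq\partial_t+F+Bw$, $|w|\le1$, on $\mathbb R\times\mathcal Z$. The module over smooth functions generated by their Lie algebra is closed under brackets. It contains

$$\partial_{u_i},\qquad g_i=[\partial_{u_i},X_0],\qquad\partial_t+f=X_0-\sum_iu_ig_i,$$

and hence it contains $\mathcal L_0$. By (A1), the Lie algebra has rank $p+1$ everywhere.

We use Krener's theorem in the following form [19], [20, Chapter 4]. Suppose that a family of smooth vector fields on an open subset of $\mathbb R^d$ generates a Lie algebra of rank $d$ everywhere. Then, from each point, there are $d$ fields in the family and arbitrarily small positive durations at which the composition of their flows has nonsingular Jacobian with respect to the durations.

This gives an arbitrarily short piecewise-constant input with values $w^1,\dots,w^{p+1}$ and switching times $t_1,\dots,t_p$. With the total duration $T$ fixed, the derivatives of $y(T)$ with respect to the switching times span $\mathbb R^p$. These derivatives are $\Phi(T,t_i)B(w^i-w^{i+1})$, so the solution is regular.

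*Step 2: Links into the interior.*

Write $\bar y=(\bar x,\bar u)$. Let $\mathcal K$ be a returning set that contains $\bar x$, let $\mathcal N\subset\mathcal U^\circ$ be a closed ball centered at $\bar u$, and define $\mathcal Q\triangleq\mathcal K\times\mathcal N$. We show that from each $y=(x,u)\in\mathcal Q$, there is a link to some $y^+\in\operatorname{int}\mathcal Q$.

Take an admissible arc from $x$ into $\operatorname{int}\mathcal K$. Changes of the input that are uniformly bounded and small in $L^1$ change the arc uniformly little. Thus, we may assume that the input is a step function with values in $\mathcal U^\circ$. By (A2), we can join $u$, the successive step values, and $\bar u$ by smooth paths in $\mathcal U^\circ$ that are stationary near their ends. Traversing these paths quickly enough gives a smooth solution of (10) in $\mathcal Z$ from $y$ into $\operatorname{int}\mathcal Q$.

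Now replace its input $w$ on a short initial interval by the input from Step 1, which makes the solution regular. Then, approximate $w$ in $L^1$ by a smooth function that vanishes near both ends. If these successive changes are small enough, the result is a link that ends in $\operatorname{int}\mathcal Q$.

*Step 3: Closing a loop.*

For the link from $y$ to $y^+$, regularity implies that the derivative of the endpoint with respect to $w$ is onto. By density, there are $p$ smooth variations of $w$, vanishing near both ends, whose images are linearly independent. The implicit function theorem then gives a compact neighborhood $\mathcal O_y$ of $y$ and a smooth family of links of equal duration from the points of $\mathcal O_y$ to the single point $y^+$.

Cover $\mathcal Q$ by finitely many of the sets $\mathcal O_y$, including $\mathcal O\triangleq\mathcal O_{\bar y}$. Their endpoints $y^+$ form a finite subset of $\mathcal Q$, and each point of this subset has a link to a point of the subset. Following these links from $\bar y^+$, we eventually repeat a point. The resulting cycle is a smooth periodic solution $y_*$ that is regular over a period.

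From a point of $\mathcal O$, follow its link to $\bar y^+$ and then this fixed sequence of links. Every such solution reaches the cycle at the same time $T_0$, and we choose the time origin of $y_*$ accordingly. Compactness of $\mathcal O$ gives $\mathcal Z_0$ and $C_0$. ∎
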